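\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ave}[1]{\left\langle #1\right\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{Random observables and the entropic bias:\\ the distance to the target from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution over $N$ binary variables is to be inferred from the averages of $M=e^{N\alpha+o(N)}$ Gaussian observables. The distributions that fit the data are weighted by the exponential of $\Gamma$ times their entropy. Obuchi, Cocco and Monasson found by the replica method that the distance to the target has two phase transitions in $\alpha$ and, to leading exponential order, no dependence on $\Gamma$. We give a short rigorous proof, with the predicted exponents. It holds simultaneously for all $\Gamma\in[0,\infty]$ and throughout the small-tolerance regime. The upper and lower bounds follow from the same inequality, obtained by comparing the weighted measure with one explicit product measure.
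\end{abstract}

\section{Introduction}

A list of average values seldom determines the distribution of a system with many components. It leaves a large convex set of candidates, the version space. The Maximum Entropy (ME) principle \cite{Jaynes} selects one of them, and one may ask whether this choice is closer to the truth than a candidate drawn at random.

Obuchi, Cocco and Monasson \cite{OCM} studied this question for Gaussian observables. They introduced an entropic bias $\Gamma$, which leads from the flat measure on the version space ($\Gamma=0$) to the ME distribution ($\Gamma=\infty$). Their main result is that the distance to the target is the same for all $\Gamma$, and is set by the target probabilities lying below a threshold, the learning edge. Their derivation is not rigorous. It involves a replica-symmetric Ansatz, separate saddle-point analyses for small and large $\Gamma$, and a stability calculation which is only marginal in one phase. We know of no earlier proof. Rigorous replica formulas exist for other log-concave models in which the number of constraints is proportional to the dimension \cite{ST,BCPS}. In particular, \cite{BCPS} shows that sampling and optimizing perform equally well for a Gaussian prior and a quadratic loss. Here the prior lives on a simplex, and the ratio of constraints to dimension is exponentially small.

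The purpose of this note is to prove the result without any equation of state. We construct one admissible distribution by removing the small probabilities of the target and spreading their mass almost evenly. Comparing the biased measure with a product measure centered there gives an inequality from which $\Gamma$ can be divided out. One of its terms bounds the distance from below, and the others bound it from above.

Several ingredients are borrowed. Barvinok and Hartigan \cite{BH} view the flat measure on a polytope as a conditioned product measure. Estimating a log-concave density at a mean through Jensen's inequality is a familiar device \cite{Fradelizi,BM}. The upper bound follows the pattern of oracle inequalities for the Lasso \cite{BRT}, and uses a restricted eigenvalue bound \cite{RWY}. In the last of the three phases and at zero tolerance, that upper bound is essentially a standard compressed sensing estimate \cite{CRT}. The kinship between ME and thresholding goes back to \cite{DJHS}.

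Section~\ref{sec:def} sets up the model. The theorem and the idea behind it are presented in Section~\ref{sec:overview}, and the proof in Section~\ref{sec:proof}. Section~\ref{sec:concl} says which further predictions of \cite{OCM} are not addressed. Two elementary lemmas are checked in the Appendices.

\section{Definitions and notations}\label{sec:def}

Vectors are indexed by the $n=2^N$ configurations $s$. We write $|x|$, $|x|_1$, $|x|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $\one$ for the all-ones vector, and $\#L$ for the size of a set. The notation $a\doteq a'$ means $N^{-1}\log(a/a')\to0$.

\subsection{Target distribution}

The target $\hat p$ is assumed to have an entropy curve $\sigma$. This is a continuous concave function on $[\omega_{\min},\infty)$, strictly increasing up to some $\omega_0$ and equal to $\log2$ afterwards, such that
\begin{equation}\label{eq:sigma}
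\#\{s:\hat p_s>e^{-N\omega}\}\doteq e^{N\sigma(\omega)}\qquad(\omega>\omega_{\min}).
\end{equation}
For each $\omega<\omega_{\min}$ the set is empty when $N$ is large. This is the increasing branch of the curve of \cite{OCM}, written for cumulative counts.

For $k=1,2$ let $\omega_k$ be the largest maximizer of $\sigma(\omega)-k\omega$, so that $\omega_2\le\omega_1\le\omega_0$. We assume $\omega_2<\omega_0$. This is automatic when $\sigma$ has zero slope at $\omega_0$, as in \cite{OCM}. It excludes, for instance, the uniform target, which ME recovers exactly.

To a threshold $t=e^{-N\omega}$ we attach
\begin{equation}\label{eq:threshold}
L=\{s:\hat p_s>t\},\qquad u_s=\min(\hat p_s,t),\qquad m=\sum_su_s,\qquad b=\frac mn .
\end{equation}
Apply Laplace's method to $\sum_su_s^k=k\int_0^tx^{k-1}\#\{s:\hat p_s>x\}\,dx$. By concavity the dominant rate is $\max(\omega,\omega_k)$. The case $k=1$, $t=1$ shows that $\sigma(\omega_1)=\omega_1$, and we obtain
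\begin{align}
m/t&\doteq e^{N\varphi(\omega)},&\varphi(\omega)&=\omega\ \text{ if }\omega\le\omega_1,\qquad\varphi(\omega)=\sigma(\omega)\ \text{ if }\omega\ge\omega_1,\label{eq:phi}\\
|u|^2&\doteq e^{N\psi(\omega)},&\psi(\omega)&=\sigma(\max(\omega,\omega_2))-2\max(\omega,\omega_2).\label{eq:psi}
\end{align}

\subsection{Observables and measures over the version space}

The observables are the rows of an $M\times n$ matrix $A$ with independent standard Gaussian entries, where $M\to\infty$ and $N^{-1}\log M\to\alpha\in[0,\log2)$. For a bias $\Gamma\ge0$ and a tolerance $E>0$, the measure of \cite{OCM} on the simplex of distributions is
\begin{equation}\label{eq:rho}
\rho(dp)\propto\exp\Big(-\frac{|A(p-\hat p)|^2}{2E}-\Gamma\sum_sp_s\log p_s\Big)\,dp .
\end{equation}
For $E=0$ the first term is dropped, and $dp$ is Lebesgue measure on the version space, {\em i.e.} on the set of distributions with $Ap=A\hat p$. For $E=0$ and $\Gamma=\infty$, $\rho$ is the point mass at the ME distribution.

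Brackets denote averages over $\rho$ at fixed $A$. The squared distances from the target to the center of mass and to a sample are
\[
R=|\Ave p-\hat p|^2,\qquad Q=\Ave{|p-\hat p|^2}\ge R .
\]

\section{Overview of results}\label{sec:overview}

\subsection{Learning edge and tolerance}

The function $\varphi$ is continuous and strictly increasing up to $\omega_0$, where it reaches $\log 2$. We define the learning edge $\hat\omega<\omega_0$ by $\varphi(\hat\omega)=\alpha$, and put $\tau=e^{-N\hat\omega}$. If $\hat m$ is the value of $m$ at $t=\tau$, the definition reads $\hat m\doteq M\tau$. It does not involve $\Gamma$. We allow all tolerances up to
\[
E_0=\frac{\hat m^2}{n+\Gamma\hat m}\qquad(E_0=0\text{ for }\Gamma=\infty).
\]
To exponential order, $E_0$ is the value that \cite{OCM} finds for the fluctuation $D=Q-R$. The range $E\le E_0$ therefore contains the whole small-tolerance regime of that paper.

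\subsection{Distances and phase transitions}

\begin{theorem}\label{thm}
Let $r=\psi(\hat\omega)$ and $\eta>0$. With probability tending to one over $A$,
\[
e^{N(r-\eta)}\le R\le Q\le e^{N(r+\eta)}
\]
for all $\Gamma\in[0,\infty]$ and all $E\in[0,E_0]$.
\end{theorem}

Thus $R\doteq Q\doteq\sum_s\min(\hat p_s,\tau)^2$, whatever the bias. Written out, the exponents are those of the three phases of \cite{OCM}:
\[
\begin{array}{llll}
\text{I:}&\alpha<\omega_2,&\hat\omega=\alpha,&r=\sigma(\omega_2)-2\omega_2,\\[2pt]
\text{II:}&\omega_2\le\alpha<\omega_1,&\hat\omega=\alpha,&r=\sigma(\alpha)-2\alpha,\\[2pt]
\text{III:}&\omega_1\le\alpha<\log2,\quad&\hat\omega=\sigma^{-1}(\alpha),\quad&r=\alpha-2\hat\omega .
\end{array}
\]
Compare $\Gamma=\infty$ with $\Gamma=0$ and use Markov's inequality. To exponential order, the ME distribution is no closer to the target than a uniform sample of the version space. The proof also identifies $\tau$ as the resolution at which probabilities are learned.

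\begin{corollary}\label{cor}
Let $t=e^{-N\omega}$ with $\omega_2<\omega<\omega_0$. With probability tending to one, and uniformly in $\Gamma$ and $E\le E_0$, the ratio $\sum_{s\in L}\Ave{(p_s-\hat p_s)^2}/(t^2\,\#L)$ is exponentially small if $\omega<\hat\omega$, and is at least a constant times $N^{-2}$ if $\omega>\hat\omega$.
\end{corollary}

\subsection{Why the entropic bias drops out}

Here is the informal picture. Suppose the mass $m$ is spread evenly, so that most probabilities are near $b$, and put $\Lambda=1/b+\Gamma$. Moving one probability by a small amount $x$ costs a free energy of order $\Lambda x^2/b$. Raising it by a large amount $x$ costs $\Lambda x$, up to a logarithm. The bias enters both costs through the same factor $\Lambda$.

Now lower every probability in $L$ by $t$, and flatten the others. Lowering gains $\Lambda t\,\#L$. Restoring the $M$ constraints by small moves costs $\Lambda M|u|^2/m$. When $|u|^2\doteq t^2\#L$, gain and cost balance at $m\doteq Mt$. This is the learning edge, and $\Lambda$ has cancelled. Proposition~\ref{prop} below is the rigorous form of this comparison.

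\section{Derivation}\label{sec:proof}

Until Section~\ref{sec:ME} the bias $\Gamma$ is finite. Constants $C$ depend only on $\sigma$. Inequalities hold for $N$ large, uniformly in $\Gamma$ and $E\le E_0$.

We write $\KL$ for relative entropy and $\Ent$ for differential entropy, and use their textbook properties \cite{CT}. We also use two classical facts. Marginals of log-concave functions are log-concave \cite{Prekopa}. A nonnegative variable $\xi$ with a log-concave density satisfies \cite{KPB}
\begin{equation}\label{eq:var}
\Var\xi\le(\EE\xi)^2 .
\end{equation}

\subsection{Reference law and typical observables}

Fix $t=e^{-N\omega}$ with $\hat\omega<\omega<\omega_0$, and use the notations (\ref{eq:threshold}). By (\ref{eq:phi}),
\begin{equation}\label{eq:small}
Mt/m\ \text{ and }\ b/t\ \text{ are exponentially small in }N .
\end{equation}
In particular $M$ and $\#L\le m/t$ are $o(n)$. We also have $\log(1/b)\le CN$, and the Cauchy--Schwarz inequality gives $nb^2=mb\le|u|^2$. Put
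\[
\Lambda=\frac1b+\Gamma,\qquad H(x)=\min\Big(\frac{x^2}b,|x|\Big).
\]
The first lemma quantifies the costs described above. It is one-dimensional, and is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:nu}
There is a probability density $\nu=e^{-U}$ on $(0,\infty)$, of mean $b$, such that $U(x)-\Gamma x\log x$ is affine. It has the following properties.
\begin{itemize}
\item[(a)] $U(x)\ge\log b+\frac12\Lambda|x-b|-4\Lambda b$ for all $x>0$.
\item[(b)] If $z\ge3b$, then $\frac12\Lambda\le U'(z)\le\Lambda\log(z/b)$. Moreover $U(x)-U(x')\ge U'(z)(x-z)-3\Lambda b$ for all $x>0$ and $0<x'\le z$.
\item[(c)] If $\xi\sim\nu$ and $|\kappa-1|\le\frac12$, the law of $\kappa\xi$ satisfies $\KL(\kappa\xi\,\|\,\nu)\le\Lambda b(\kappa-1)^2$.
\item[(d)] Every law $\mu$ on $(0,\infty)$ with mean $x$ satisfies $\KL(\mu\|\nu)\ge\frac1{16}\Lambda H(x-b)$.
\end{itemize}
\end{lemma}

Let $B$ be the matrix $A$ with a first row of ones added. Fix a set $J$ of $M+1$ configurations outside $L$, and let $B_J$ be the corresponding square submatrix. The second lemma, proved in Appendix~\ref{app:B}, contains all that we use about the observables.

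\begin{lemma}\label{lem:A}
With probability tending to one:
\begin{itemize}
\item[(i)] $|Ax|\le3\sqrt n\,|x|$ for all $x$;
\item[(ii)] $M|x|^2\le C(|Ax|^2+N|x|_1^2)$ for all $x$;
\item[(iii)] $|\det B_J|\ge n^{-M}$;
\item[(iv)] some vector $w$ satisfies $Bw=B(u-b\one)$, $\ |w|^2\le2M|u|^2/n$ and $|w|_\infty\le b/2$.
\end{itemize}
\end{lemma}

This event does not depend on $\Gamma$ or $E$. We work on it from now on, and the rest of the proof is deterministic. By (iv), the vector
\[
y=\hat p-u+b\one+w
\]
has positive entries and satisfies $By=B\hat p$. It is the admissible distribution announced in the Introduction.

\subsection{The basic inequality}

Let $c=\Ave{p\,|\,p_L}$ be the conditional mean of $p$ given its entries in $L$. It is a random probability vector. Set
\[
h=c-\hat p,\qquad\cH=\sum_{s\notin L}H(c_s-b),\qquad R_L=\sum_{s\in L}(\Ave{p_s}-\hat p_s)^2\le R .
\]

\begin{proposition}\label{prop}
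\begin{equation}\label{eq:basic}
t\,\#L+\Ave\cH+\frac m{\hat m^2}\Ave{|Ah|^2}\le CN\Big(\frac{M|u|^2}m+\sqrt{\#L\cdot R_L}\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The measure $\rho$ as a conditioned product.}
Let $\pi$ be the law under which the $p_s$ are independent with density $\nu$, and $g$ is an independent standard Gaussian vector in $\mathbb R^M$. Let $\pi'$ be the marginal law of $(p_{J^c},g)$, and put
\[
T(p,g)=\Big(\sum_sp_s,\ Ap+\sqrt E\,g\Big).
\]
The equation $T(p,g)=v$ determines $p_J$ as an affine function of $(p_{J^c},g,v)$. With this substitution, and with $\nu=0$ on $(-\infty,0]$, the density of $T$ under $\pi$ is
\[
F(v)=\frac1{|\det B_J|}\int\prod_{s\in J}\nu(p_s)\,d\pi' .
\]
It is bounded and log-concave. Put $Z=F(B\hat p)$, which is positive by (\ref{eq:Z}) below. Condition $\pi$ on $T=B\hat p$. This means that $(p_{J^c},g)$ has the law $\rho'$ given by
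\begin{equation}\label{eq:rhoprime}
\frac{d\rho'}{d\pi'}=\frac{\prod_{s\in J}\nu(p_s)}{Z\,|\det B_J|}.
\end{equation}
Then $\sum_sp_s=1$ and $A(p-\hat p)=-\sqrt E\,g$. The affine part of $U$ contributes a constant factor on the simplex, so $p$ has law $\rho$, both for $E>0$ and for $E=0$. We keep the brackets for the joint law of $(p,g)$.

\emph{A lower bound on $Z$.}
Take independent variables $P_s$ with means $y_s$, as follows. For $s\notin L$, $P_s=(1+w_s/b)\xi_s$ with $\xi_s\sim\nu$. For $s\in L$, $P_s$ is uniform on an interval of length $b$ centered at $y_s$. Let $Y=T(P,g)$ with an independent standard Gaussian $g$, so that $\EE Y=B\hat p$.

By (\ref{eq:var}) and Lemma~\ref{lem:A}(i), each coordinate of $Y$ has variance at most $Cnb^2+E\le C/n$. Since Gaussians maximize entropy at given variances, $\Ent(Y)\le0$. Jensen's inequality and data processing give
\[
\log Z\ge\EE\log F(Y)=-\Ent(Y)-\KL(Y\|F)\ge-\sum_s\KL(P_s\|\nu).
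\]
By Lemma~\ref{lem:nu}(c), the terms with $s\notin L$ sum to at most $\Lambda|w|^2/b\le2\Lambda M|u|^2/m$. Therefore
\begin{equation}\label{eq:Z}
-\log Z\le\frac{2\Lambda M|u|^2}m+\sum_{s\in L}\big(\EE\,U(P_s)-\log b\big).
\end{equation}

\emph{The relative entropy of $\rho'$.}
By (\ref{eq:rhoprime}) and Lemma~\ref{lem:A}(iii),
\begin{equation}\label{eq:KLup}
\KL(\rho'\|\pi')+\sum_{s\in J}\Ave{U(p_s)}=-\log Z-\log|\det B_J|\le-\log Z+MN .
\end{equation}
We bound the left side from below by the chain rule, revealing $p_L$ first. The marginal of $p_L$ contributes $\sum_{s\in L}\Ave{U(p_s)}-\Ent(p_L)$, and $\Ent(p_L)\le0$ because $p_L$ lies in a unit cube.

Given $p_L$, the relative entropy of the other coordinates with respect to their product law is at least the sum over their marginals. Each $s\notin L\cup J$ contributes at least $\frac1{16}\Lambda H(c_s-b)$, by Lemma~\ref{lem:nu}(d). The vector $g$ contributes at least $\frac12|\bar g|^2$, where $\bar g=\Ave{g\,|\,p_L}$. For $s\in J$, Lemma~\ref{lem:nu}(a), Jensen's inequality and $\Lambda b\ge1$ give
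\[
\Ave{U(p_s)}\ge\tfrac12\Lambda\Ave{H(c_s-b)}-CN\Lambda b .
\]
Inserting these bounds and (\ref{eq:Z}) in (\ref{eq:KLup}), we get
\begin{equation}\label{eq:pre}
\sum_{s\in L}\big(\Ave{U(p_s)}-\EE\,U(P_s)\big)+\frac\Lambda{16}\Ave\cH+\frac12\Ave{|\bar g|^2}\le\frac{2\Lambda M|u|^2}m+CN\Lambda b\,(M+\#L).
\end{equation}

\emph{Dividing by $\Lambda$.}
For $s\in L$ put $z=\hat p_s-t/2$. By (\ref{eq:small}), $z\ge3b$ and $0<P_s\le\hat p_s-t+2b\le z$. Lemma~\ref{lem:nu}(b) yields
\[
\Ave{U(p_s)}-\EE\,U(P_s)\ge\Lambda\Big(\frac t4-3b-CN\,|\Ave{p_s}-\hat p_s|\Big).
\]
Next, $Ah=-\sqrt E\,\bar g$. Since $m\le\hat m$, we have $\Lambda E\le\Lambda E_0\le\hat m^2/m$, and hence $|\bar g|^2\ge\Lambda m|Ah|^2/\hat m^2$.

Every term in (\ref{eq:pre}) now carries the factor $\Lambda$, which we cancel. The errors $CNb\,\#L$ are $o(t\,\#L)$, and $bM\le M|u|^2/m$. The Cauchy--Schwarz inequality on $L$ gives (\ref{eq:basic}).
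\end{proof}

\subsection{Lower bound on $R$}

Take $\max(\hat\omega,\omega_2)<\omega<\omega_0$. By (\ref{eq:sigma}) and (\ref{eq:psi}), $|u|^2\doteq t^2\#L$. By (\ref{eq:small}), $M|u|^2/m$ is then exponentially smaller than $t\,\#L$. Keeping only the first term on the left of (\ref{eq:basic}), we find
\begin{equation}\label{eq:lower}
R\ge R_L\ge\frac{t^2\,\#L}{CN^2}\doteq e^{N\psi(\omega)} .
\end{equation}
For $\omega$ close enough to $\max(\hat\omega,\omega_2)$ we have $\psi(\omega)>r-\eta$. This proves the lower bound.

\subsection{Upper bound on $Q$}

Take $t=\tau e^{-\delta N}$ with $\delta>0$ small. Let $L'$ and $m'$ be the quantities (\ref{eq:threshold}) for a second threshold $t'=\tau e^{\delta N}$. We write $\lesssim$ for an inequality up to a factor $e^{C\delta N}$. Since $e^{-\delta N}\hat m\le m\le\hat m\le m'\le e^{\delta N}\hat m$ and $\hat m\doteq M\tau$, the numbers $m$, $m'$, $\hat m^2/m$ and $Mt$ agree up to such factors. By (\ref{eq:phi}), $\#L'\le m'/t'$ is exponentially smaller than $M$.

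Put $e_s=c_s-b$ if $s\notin L$ and $c_s\le2b$, and $e_s=0$ otherwise. Define $f$ by
\[
h=e-(u-b\one)+f .
\]
Explicitly, $f_s=h_s+t-b$ on $L$, $\ f_s=c_s-b$ if $s\notin L$ and $c_s>2b$, and $f_s=0$ elsewhere. We have $|e|^2\le b\cH$, $\ |e|^2\le nb^2\le|u|^2$ and $|u-b\one|\le|u|$. With Lemma~\ref{lem:A}(i) and (iv), this gives
\begin{equation}\label{eq:f2}
|h|\le|f|+2|u|,\qquad|Af|\le|Ah|+3\sqrt{m\cH}+5\sqrt M\,|u| .
\end{equation}
We need two bounds on $|f|_1$. The explicit form of $f$ gives
\begin{equation}\label{eq:f1}
|f|_1\le\cH+t\,\#L+\sqrt{\#L}\,|h| .
\end{equation}
As $c$ and $\hat p$ are probability vectors, $|h|_1=2\sum_s(\hat p_s-c_s)_+\le2m'+2\sqrt{\#L'}\,|h|$. Hence $|f|_1\le|h|_1+3m\le5m'+2\sqrt{\#L'}\,|h|$. Multiplying by $|f|_1$ and using $2xx'\le x^2+x'^2$,
\begin{equation}\label{eq:f11}
|f|_1^2\le10\,m'|f|_1+4\,\#L'\,|h|^2 .
\end{equation}
Apply Lemma~\ref{lem:A}(ii) to $f$, and insert (\ref{eq:f2})--(\ref{eq:f11}):
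\[
M|h|^2\le C\Big(M|u|^2+|Ah|^2+Nm'\big(\cH+t\,\#L+\sqrt{\#L}\,|h|\big)+N\,\#L'\,|h|^2\Big).
\]
The last term is absorbed by the left side. Divide by $M$ and average. Writing $X=\Ave{|h|^2}$, and noting that $R_L\le|\Ave h|^2\le X$, we obtain from (\ref{eq:basic})
\begin{align*}
X&\lesssim|u|^2+t\Big(t\,\#L+\Ave\cH+\frac m{\hat m^2}\Ave{|Ah|^2}+\sqrt{\#L\cdot X}\Big)\\
&\lesssim|u|^2+t\Big(\frac{M|u|^2}m+\sqrt{\#L\cdot X}\Big)\ \lesssim\ |u|^2+|u|\sqrt X .
\end{align*}
The last step uses $t^2\#L\le|u|^2$. Thus $X\lesssim|u|^2$.

Finally, given $p_L$, each remaining $p_s$ is nonnegative and is either constant or has a log-concave density. By (\ref{eq:var}) its conditional variance is at most $c_s^2=(h_s+u_s)^2$. Therefore
\[
Q\le X+\Big\langle\sum_{s\notin L}c_s^2\Big\rangle\le3X+2|u|^2\lesssim|u|^2\lesssim e^{Nr},
\]
by (\ref{eq:psi}) and $\psi(\hat\omega+\delta)\le r$. Choosing $\delta$ small proves the upper bound.

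\subsection{The ME distribution and the learning edge}\label{sec:ME}

Fix $N$ and $A$, and let $\Gamma\to\infty$ at $E=0$. The entropy is continuous and strictly concave on the compact convex version space, so $\rho$ converges weakly to the point mass at the ME distribution. Our bounds are uniform in $\Gamma$ and pass to the limit. This completes the proof of Theorem~\ref{thm}.

For Corollary~\ref{cor}, the case $\omega>\hat\omega$ is (\ref{eq:lower}). If $\omega_2<\omega<\hat\omega$, the numerator is at most $Q\doteq e^{N\psi(\hat\omega)}$ and the denominator is $t^2\#L\doteq e^{N\psi(\omega)}$. It remains to note that $\psi$ is strictly decreasing beyond $\omega_2$. \qed

\section{Conclusion}\label{sec:concl}

We have proved that the exponents of $R$ and $Q$ are those predicted in \cite{OCM}, in all three phases and for every entropic bias. The independence of $\Gamma$ has a simple origin: the bias multiplies all the relevant free-energy costs by a common factor, up to powers of $N$. Such powers are invisible in the exponents, and the theorem does not exclude an advantage of that size for ME.

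The replica calculation makes other predictions that we have not derived. They concern the volume of the version space, the value of $D$, the shape of the single-configuration marginals, and the large-tolerance phases. The proof uses the observables only through Lemma~\ref{lem:A}, so it applies to any ensemble with these four properties. We do not expect this to include the smooth observables discussed in \cite{OM}.

\appendix

\section{The single-configuration law}\label{app:A}

We prove Lemma~\ref{lem:nu}. Consider the densities proportional to $e^{-\Gamma x\log x-\lambda x}$ on $(0,\infty)$, with $\lambda$ real, and $\lambda>0$ if $\Gamma=0$. They form an exponential family whose means cover $(0,\infty)$. Let $\nu$ be the member of mean $b$, let $\xi\sim\nu$, and define $a$ by $U'(x)=a/b+\Gamma\log(x/b)$. For a polynomial $\chi$, integration by parts gives
\[
\EE[\chi(\xi)U'(\xi)]=\EE\chi'(\xi)+\chi(0)\,\nu(0^+).
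\]
We use three choices of $\chi$.
\begin{itemize}
\item $\chi=1$ gives $a/b\ge-\Gamma\,\EE\log(\xi/b)\ge0$.
\item $\chi=x$ gives $a+\Gamma\,\EE[\xi\log(\xi/b)]=1$. By Jensen's inequality and (\ref{eq:var}), $0\le\EE[\xi\log(\xi/b)]\le\Var\xi/b\le b$. So $1-\Gamma b\le a\le1$.
\item $\chi=x^2-q^2$, with $q=(\EE\xi^2)^{1/2}$, gives $\Gamma\,\EE[(\xi^2-q^2)\log(\xi/q)]\le2b$. Since $(x^2-q^2)\log(x/q)\ge2(x-q)^2$, we get $\Gamma\Var\xi\le b$. This is an instance of the Brascamp--Lieb inequality.
\end{itemize}

\emph{(a) and (b).} We have $a/b+\Gamma\ge\max(1/b,\Gamma)\ge\Lambda/2$ and $a\le1$. As $\log3>1$, the bounds on $U'(z)$ follow. On $(0,3b]$ the oscillation of $U$ is at most
\[
\int_0^{3b}|U'|\le3+(3\log3-1)\Gamma b\le3\Lambda b ,
\]
and $U$ increases afterwards. Hence $U(x')\le U(z)+3\Lambda b$, and convexity gives the rest of (b). Since $\int_0^be^{-U}\le1$, we have $U\ge\log b$ somewhere in $(0,b)$. Thus $U(x)\ge\log b-3\Lambda b+\frac12\Lambda(x-3b)_+$, which implies (a).

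\emph{(c).} The relative entropy equals $\EE[U(\kappa\xi)-U(\xi)]-\log\kappa$, and vanishes at $\kappa=1$. Since $\EE[\xi U'(\xi)]=1$, its derivative in $\kappa$ is $1-1/\kappa+\Gamma b\log\kappa$. For $\kappa\ge\frac12$ this is at most $2\Lambda b|\kappa-1|$ in absolute value.

\emph{(d).} The Gibbs variational inequality gives $\KL(\mu\|\nu)\ge I(x)=\sup_\theta(\theta x-\log\EE e^{\theta\xi})$. The function $I$ is convex, $I(b)=I'(b)=0$, and $1/I''(x)$ is the variance of the member of the family with mean $x$. By (\ref{eq:var}) and the third item above, applied to that member,
\[
I''(x)\ge\max\Big(\frac1{x^2},\frac\Gamma x\Big)\ge\frac\Lambda{8b}\qquad(0<x\le2b).
\]
So $I(x)\ge\Lambda(x-b)^2/(16b)$ on $(0,2b]$. By convexity, $I(x)\ge\Lambda(x-b)/16$ for $x\ge2b$. \qed

\section{Gaussian observables}\label{app:B}

We prove Lemma~\ref{lem:A}.

\emph{(i).} The operator norm of $A$ exceeds $\sqrt n+\sqrt M+x$ with probability at most $e^{-x^2/2}$ \cite{DS}. Take $x=\sqrt n$.

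\emph{(ii).} Theorem~1 of \cite{RWY}, for identity covariance, states that with probability $1-O(e^{-c_0M})$, where $c_0>0$ is universal,
\[
|Ax|\ge\tfrac14\sqrt M\,|x|-9\sqrt{\log n}\;|x|_1\qquad\text{for all }x .
\]

\emph{(iii).} The determinant is, up to sign, the product of the distances from each row to the span of the previous rows. The first factor is at least $1$. Given the previous rows, each other factor dominates the modulus of a standard Gaussian, so it is below $1/n$ with probability at most $1/n$. We conclude because $M/n\to0$.

\emph{(iv).} Put $\bar u=u-b\one$, which we may assume nonzero. Let $w$ be its orthogonal projection on the row space of $B$, so that $Bw=B\bar u$. As $\bar u\perp\one$, $w$ is also the projection of $\bar u$ on a uniformly distributed $M$-dimensional subspace of $\one^\perp$. Hence $\theta=|w|^2/|\bar u|^2$ has the law of $\sum_{i\le M}g_i^2/\sum_{i\le n-1}g_i^2$, with independent standard Gaussians $g_i$. By the law of large numbers, $\theta\le2M/n$ with probability tending to one. This gives the bound on $|w|^2$.

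Write $w=\theta\bar u+w'$. Then $|w'|\le|w|$, and by rotation invariance the direction of $w'$ is uniform in $\{\one,\bar u\}^\perp$. A given coordinate of such a direction exceeds $x$ in modulus with probability at most $2e^{-(n-2)x^2/2}$. A union bound gives $|w'|_\infty\le N|w|/\sqrt n$ with probability tending to one. Since $|\bar u|_\infty\le t$ and $|u|^2\le tm$,
\[
\frac{|w|_\infty}b\le\frac{2Mt}m+N\sqrt{\frac{2Mt}m},
\]
which tends to zero by (\ref{eq:small}). \qed

\end{document}
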